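# Upper and Lower Bounds for Learning a Gaussian Kernel with Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian kernel on $\mathbb R^n$ with arbitrary covariance has $n(n+1)/2$ parameters, and the standard distribution-free bounds for learning it pay for all of them. We show that, for $m\ge n$ examples, the union of the unit balls of these kernels has worst-case Rademacher complexity of exact order $\sqrt{n/m}$, the same as for diagonal covariances. We then prove minimax lower bounds which show how far the resulting learning rates can be improved. For least squares with outputs in $[-1,1]$ and regularization error at most $5\lambda$, the minimax error is $\min\{\sqrt{n/m},\,m^{-1/2}+n^2/m\}$, up to absolute constants and a logarithmic factor in the last term. Corresponding results hold for support vector machines and, if a constant is added to the kernel, for regularization errors of order $\lambda^\beta$, $0<\beta\le1$. Mixtures of Gaussians have the same Rademacher complexity, yet their least squares minimax error for $\beta=1$ remains of order $\sqrt{n/m}$ as long as $m$ is bounded by a fixed power of $n$.

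**Keywords:** Learning the kernel, Gaussians, Rademacher complexity, minimax lower bound, least squares, support vector machine

**Mathematics Subject Classification:** 68T05, 68Q32, 62G08

## 1 Introduction

Kernel methods estimate a function by balancing its fit to the data against a Hilbert space norm. Let $\mathbb N_m:=\{1,\dots,m\}$ and let $\mathbf z=\{(x_i,y_i):i\in\mathbb N_m\}$ be drawn independently from a distribution $\rho$ on $Z:=X\times Y$. Given a loss $\ell$, a parameter $\lambda>0$ and a kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, one minimizes

$$\mathcal E_\lambda(f,K):=\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2,\qquad \mathcal E_{\mathbf z}(f):=\frac1m\sum_{i\in\mathbb N_m}\ell(y_i,f(x_i)).\tag{1.1}$$

The theory for a fixed kernel can be found in [18]. To learn the kernel, one also minimizes over a class $\mathcal K$:

$$(K_{\mathbf z},f_{\mathbf z}):=\operatorname{argmin}\{\mathcal E_\lambda(f,K):K\in\mathcal K,\ f\in\mathcal H_K\}.\tag{1.2}$$

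The minimum need not be attained, so we allow any measurable choice whose value is within $1/m$ of the infimum.

Micchelli, Pontil, Wu and Zhou [14] analysed (1.2) through the Rademacher complexities $R(\cdot,m)$ of the sets

$$\mathcal K_0:=\{K(x,\cdot):K\in\mathcal K,\ x\in X\},\qquad \mathcal B_{\mathcal K}:=\bigcup_{K\in\mathcal K}\{f\in\mathcal H_K:\|f\|_K\le1\}.$$

They proved that $R(\mathcal B_{\mathcal K},m)\le\sqrt{R(\mathcal K_0,m)}$. For the isotropic Gaussians on $\mathbb R^n$ they obtained $R(\mathcal K_0,m)\le d_n\log m/\sqrt m$, with $d_n$ unspecified. They also observed that such estimates pass to convex hulls.

We ask how far these results can be improved, in $m$ and $n$ together, when the class contains every multivariate Gaussian

$$G_\Sigma(x,x'):=\exp\big(-(x-x',\Sigma(x-x'))\big),$$

where $\Sigma\succeq0$ is an arbitrary positive semidefinite matrix. We consider three classes:

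$$\mathcal G:=\{G_\Sigma\},\qquad \mathcal G^+:=\{\tfrac12(1+G_\Sigma)\},\qquad \mathcal M:=\Big\{\int G_\Sigma\,d\mu(\Sigma):\mu\text{ a probability measure}\Big\}.$$

The class $\mathcal G^+$ supplies an offset term. The class $\mathcal M$ contains the other two and is closed under products. By Bernstein's theorem on completely monotone functions, it therefore contains $\exp(-\|A(x-x')\|_p^s)$ for all $0<s\le p\le2$ and all matrices $A$ with $n$ columns and any number of rows.

Diagonal matrices $\Sigma$ were studied in [22]. Srebro and Ben-David [17] gave margin bounds in terms of the pseudo-dimension $d$ of the kernel class, which they bounded by $n$ for diagonal matrices and by $n(n+1)/2$ for $\mathcal G$. The Rademacher chaos method of Ying and Campbell [21], refined in [8], gives $R(\mathcal B_{\mathcal K},m)=O(\sqrt{d/m})$. This settles the isotropic case and yields $O(n/\sqrt m)$ for $\mathcal G$, which to our knowledge is the best distribution-free bound available. Bounds for mixtures of Fourier features or of ridge kernels [2, 6] depend on the size of the inputs and of the frequencies or weights. The matrix $\Sigma$ is also of current interest as a model of feature learning; see [9] and the references there.

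We replace $n/\sqrt m$ by the optimal order $\sqrt{n/m}$, with no restriction on $\Sigma$ or on the inputs. The key step writes every Gaussian as a signed mixture, of bounded total mass, of indicator functions with only $5n$ parameters. Section 2 shows that the entropy integral of the Gaussians themselves cannot give this order. The results are stated in Section 3. The upper bounds are proved in Section 4 and the minimax lower bounds in Section 5. Section 6 lists the gaps that remain.

Throughout, $X$ is a closed subset of $\mathbb R^n$ containing the unit ball, possibly $\mathbb R^n$ itself. The letters $c,C$ denote positive absolute constants which may change between occurrences. We write $K(\mathbf v)$ for the Gram matrix at points $\mathbf v=(v_j)$. We often use the following standard fact [1]: a vector $\zeta$ equals $(f(v_j))_j$ for some $f\in\mathcal H_K$ with $\|f\|_K^2\le r$ if and only if

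$$\zeta\zeta^\top\preceq rK(\mathbf v).\tag{1.3}$$

## 2 Counting parameters?

We first show that a Gaussian has of the order of $n^2$ values which can be moved independently, each by an amount of order $n^{-1/2}$. The same trade-off between number and size is known for quadratic forms of bounded operator norm [3]. We need the following exact version.

**Proposition 2.1.** *Let $p$ be an integer with $1\le p\le n/2$. There are distinct unit vectors $v_1,\dots,v_k$ with $k\ge np/8$, and numbers $a>0$ and $b\ge1/(33\sqrt p)$ with $a+b<1/2$, such that for every $\tau\in\{-1,1\}^k$ some $\Sigma\succ0$ satisfies*

$$G_\Sigma(0,v_j)=a+b\tau_j,\qquad j\in\mathbb N_k.$$

*Proof.* A standard Gaussian $p\times p$ matrix has expected operator norm at most $2\sqrt p$ [4]. Writing each entry as a sign times a modulus, Jensen's inequality shows that a random sign matrix $B$ has $\mathbb E\|B\|\le\sqrt{2\pi p}<3\sqrt p$. So more than half of all sign matrices have norm at most $6\sqrt p$. By the Sauer–Shelah lemma, these matrices realize every sign pattern on some set $\Lambda\subseteq\mathbb N_p^2$ with $|\Lambda|\ge p^2/2$.

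Put $\alpha:=1/(12\sqrt p)$. For such a matrix $B$ and for $(i,j)\in\Lambda$, define in $\mathbb R^{2p}$

$$v_{ij}:=\frac{e_i+e_{p+j}}{\sqrt2},\qquad \Sigma:=I-\alpha\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.$$

Then $\Sigma\succeq I/2$ and $(v_{ij},\Sigma v_{ij})=1-\alpha B_{ij}$. Hence $G_\Sigma(0,v_{ij})=a+bB_{ij}$, where $a=e^{-1}\cosh\alpha$ and $b=e^{-1}\sinh\alpha$. These satisfy $b\ge\alpha/e\ge1/(33\sqrt p)$ and $a+b\le e^{-11/12}<1/2$.

Repeat the construction on $\lfloor n/(2p)\rfloor\ge n/(4p)$ disjoint blocks of coordinates. Take $\Sigma$ block diagonal and equal to the identity on the unused coordinates. ■

The chaos method bounds $mR(\mathcal B_{\mathcal K},m)^2$ by means of the integral of the logarithm of the covering numbers of $\mathcal K$ in the metric

$$\Big(m^{-2}\sum_{i<j}|K(x_i,x_j)-K'(x_i,x_j)|^2\Big)^{1/2}.$$

Take $p=\lfloor n/2\rfloor$, and let the sample consist of $v_1,\dots,v_k$ and $k$ copies of the origin. By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ sign vectors which differ pairwise in at least $k/4$ places. The corresponding kernels are $b/2$-separated, so the integral is at least $cn^{3/2}$. Applied directly to $\mathcal G$, this integral therefore cannot give a uniform bound better than $n^{3/4}/\sqrt m$.

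## 3 Error bounds

Let $\varepsilon=(\varepsilon_i:i\in\mathbb N_m)$ be independent uniform signs, independent of the sample. The Rademacher complexity of a class $\mathcal F$ of functions on $X$ is

$$R(\mathcal F,m):=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i\in\mathbb N_m}\varepsilon_if(x_i)\Big|.$$

**Theorem 3.1.** *Let $\mathcal K\subseteq\mathcal M$. For every distribution and every $m$,*

$$R(\mathcal K_0,m)\le R(\mathcal B_{\mathcal K},m)\le C\sqrt{n/m}.$$

*If $\mathcal K$ contains all $G_\Sigma$ with diagonal $\Sigma$, the inputs are uniform on $\{e_1,\dots,e_n\}$ and $m\ge n$, then $R(\mathcal K_0,m)\ge\frac14\sqrt{n/m}$.*

We treat two learning problems and distinguish them by an index $q$.

- In *regularized least squares* ($q=1$), $Y=[-1,1]$ and $\ell(y,u)=(y-u)^2$. The target $f^*$ is the regression function.
- In *support vector machine classification* ($q=2$), $Y=\{-1,1\}$ and $\ell(y,u)=\max\{1-yu,0\}$. The target $f^*$ is a Bayes rule with values $\pm1$.

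Let $\mathcal E(f):=\mathbb E\,\ell(y,f(x))$, and let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$. The regularization error of $\mathcal K$ is

$$\mathcal A^*(\lambda):=\inf_{K\in\mathcal K}\inf_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E(f^*)+\lambda\|f\|_K^2\}.$$

**Theorem 3.2.** *Let $0<\lambda\le1$ and $\mathcal K\subseteq\mathcal M$. In both problems,*

$$\mathbb E\,\mathcal E(\pi f_{\mathbf z})-\mathcal E(f^*)\le\mathcal A^*(\lambda)+\frac{Cn}{m\lambda}.\tag{3.1}$$

*If $\mathcal K$ is $\mathcal G$ or $\mathcal G^+$, then also*

$$\mathbb E\,\mathcal E(\pi f_{\mathbf z})-\mathcal E(f^*)\le2\mathcal A^*(\lambda)+\frac C{m\lambda}+C\Big(\frac{n^2\log(2m)}m\Big)^{1/q}.\tag{3.2}$$

The new estimate is (3.1). Inequality (3.2) is a version, for the scheme (1.2), of the additive bound of [17]. Our lower bounds show that both are needed.

Fix $\beta\in(0,1]$ and put $\theta:=\beta/(1+\beta)$. Let $\mathcal P_\beta(\mathcal K)$ be the set of distributions for which $\mathcal A^*(\lambda)\le5\lambda^\beta$ for all $\lambda>0$. This is the hypothesis of [14, Corollaries 5.4 and 5.5] with a fixed constant. A larger constant would affect only the constants in the upper bounds.

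Let $\operatorname{err}(f)$ denote $\|f-f^*\|^2_{L^2(\rho_X)}$ in regression, and the excess misclassification probability of $\operatorname{sgn}(f)$ in classification. The minimax error is

$$e_m(\mathcal K,\beta):=\inf_{\hat f}\ \sup_{\rho\in\mathcal P_\beta(\mathcal K)}\mathbb E\operatorname{err}(\hat f),$$

where the infimum is over all estimators based on $m$ examples. Finally, for $D>0$ put

$$\Delta(D):=\min\Big\{\Big(\frac nm\Big)^\theta,\ m^{-\theta}+\Big(\frac Dm\Big)^{1/q}\Big\}.$$

**Theorem 3.3.** *Let $m\ge n$. Suppose that $\mathcal K=\mathcal G^+$ and $0<\beta\le1$, or that $\mathcal K=\mathcal G$ and $\beta=1$. In both problems,*

$$c\,\Delta(n^2)\le e_m(\mathcal K,\beta)\le C\,\Delta\big(n^2\log(2m)\big).$$

*For $\mathcal K=\mathcal G$ and $\beta<1$, the upper bound still holds and $e_m(\mathcal G,\beta)\ge cm^{-\theta}$.*

**Theorem 3.4.** *Let $2\le n\le m\le2^{\sqrt n}$ and $\nu:=\log m/\log n$. In both problems and for $0<\beta\le1$,*

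$$c\Big(\frac n{\nu m}\Big)^\theta\le e_m(\mathcal M,\beta)\le C\Big(\frac nm\Big)^\theta.$$

The upper bounds are attained by $\pi f_{\mathbf z}$. The exponents of $m$ in [14] are $\beta/(4+4\beta)$ for least squares and $\beta/(2+4\beta)$ for classification. For the projected estimator, both can thus be raised to $\beta/(1+\beta)$, and no estimator has a better exponent. For $\mathcal G$, least squares and $\beta=1$, the dimension enters as follows.

| Sample size | Order of the minimax error |
|---|---|
| $n\le m\le n^3$ | $\sqrt{n/m}$ |
| $n^3\le m\le n^4$ | $n^2/m$, up to a factor $\log(2m)$ |
| $m\ge n^4\log^2(2m)$ | $1/\sqrt m$ |

The classes $\mathcal G$ and $\mathcal M$ have equal Rademacher complexities, by (4.2) below. Nevertheless, for $m=n^5$ and large $n$, their least squares minimax errors at $\beta=1$ are of order $1/\sqrt m$ and $\sqrt{n/m}$ respectively. Optimal learning rates therefore do not pass to convex hulls.

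## 4 Estimating the sample error

We use five known results.

**(T1)** Any $N\ge p$ polynomials of degree at most $D$, $D\ge1$, in $p$ real variables take at most $(8eDN/p)^p$ sign vectors in $\{-1,0,1\}^N$. This is Warren's bound; see [7].

**(T2)** Let $\mu$ be a probability measure and $0<\eta\le1$. The indicators of a class of sets of VC dimension at most $d$, $d\ge1$, can be covered by $(2/\eta)^{Cd}$ balls of radius $\eta$ in $L^2(\mu)$ [20, Theorem 2.6.4].

**(T3)** If $T$ is a finite set of arrays $(a_{ij})_{i<j}$ containing $0$, with Euclidean covering numbers $\mathscr N(T,\eta)$, then [5, Section 5.1]

$$\mathbb E\max_{a\in T}\Big|\sum_{i<j}\varepsilon_i\varepsilon_ja_{ij}\Big|\le C\int_0^\infty\log\mathscr N(T,\eta)\,d\eta.$$

**(T4)** If $u_1,\dots,u_m$ and $g$ are real functions of an index $s$, and each $\phi_i$ is $L$-Lipschitz, then [13, Lemma 5]

$$\mathbb E\sup_s\Big\{\sum_i\varepsilon_i\phi_i(u_i(s))-g(s)\Big\}\le\mathbb E\sup_s\Big\{L\sum_i\varepsilon_iu_i(s)-g(s)\Big\}.$$

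**(T5)** If $F:\mathbb R^m\to\mathbb R$ is convex, then

$$\mathbb E\exp\Big(\inf_w\{F(w)+\|\varepsilon-w\|^2/16\}\Big)\le\exp\big(\mathbb EF(\varepsilon)\big).$$

This is Maurey's convex infimum convolution inequality [12] combined with Jensen's inequality.

The first lemma is the main step. It combines the Fourier representation behind random features [15] with Schoenberg's spherical averages [16]. Let

$$\Omega(t):=\frac34\int_{-1}^1(1-s^2)\cos(ts)\,ds=\frac{3(\sin t-t\cos t)}{t^3}.$$

The derivative $\Omega'$ is bounded, and both $\Omega(t)$ and $\Omega'(t)$ are $O(t^{-2})$ as $t\to\infty$. In particular, $V:=\int_0^\infty|\Omega'(t)|\,dt$ is a finite absolute constant. For a $5\times n$ matrix $W$, let $I_W$ be the indicator function of $\{u\in\mathbb R^n:\|Wu\|\le1\}$.

**Lemma 4.1.** *For every $K\in\mathcal M$ there is a random $5\times n$ matrix $W$ such that, for all $x,x'$,*

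$$K(x,x')=-\int_0^\infty\Omega'(t)\,\mathbb E\,I_{W/t}(x-x')\,dt.\tag{4.1}$$

*Proof.* Draw $\Sigma$ from the mixing measure of $K$. Given $\Sigma$, let the rows of $W$ be independent with law $N(0,2\Sigma)$. Put $u=x-x'$. For every unit vector $\omega\in\mathbb R^5$, the variable $(\omega,Wu)$ is conditionally normal with mean zero and variance $2(u,\Sigma u)$. Hence

$$\mathbb E\cos(\omega,Wu)=K(x,x').$$

Now average over $\omega$ uniform on the unit sphere of $\mathbb R^5$. A coordinate of $\omega$ has density $\frac34(1-s^2)$ on $[-1,1]$, so $K(x,x')=\mathbb E\,\Omega(\|Wu\|)$. Substituting $\Omega(r)=-\int_r^\infty\Omega'(t)\,dt$ and applying Fubini's theorem gives (4.1). ■

The averaging over $\omega$ is essential. The cosines themselves can approximate arbitrary signs on suitable finite sets of any size, whereas their average $\Omega$ has bounded variation.

**Lemma 4.2.** *For every $\mathbf x\in X^m$, we have $\mathbb E\sup_{K\in\mathcal M}(\varepsilon,K(\mathbf x)\varepsilon)\le Cnm$.*

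*Proof.* We may assume that $m\ge2$. By Lemma 4.1, every $K\in\mathcal M$ satisfies

$$(\varepsilon,K(\mathbf x)\varepsilon)\le m+2V\max_W\Big|\sum_{i<j}\varepsilon_i\varepsilon_jI_W(x_i-x_j)\Big|.$$

For fixed $u$, the function $\|Wu\|^2-1$ is a polynomial of degree at most two in the $p=5n$ entries of $W$. If the functions $I_W$ shatter $N\ge p$ points, then (T1) gives $2^{N/p}\le16eN/p$, and so $N<9p$. Their VC dimension is therefore less than $45n$.

Let $T$ consist of $0$ and the arrays $(I_W(x_i-x_j))_{i<j}$. Apply (T2) to the empirical measure of the differences $x_i-x_j$, $i<j$. This gives $\log\mathscr N(T,\eta)\le Cn\log(2m/\eta)$ for $\eta\le m$, while $\mathscr N(T,\eta)=1$ for $\eta>m$. By (T3), the expected maximum is at most $Cnm$. ■

*Proof of Theorem 3.1.* Since $K(x,x)=1$, we have $\mathcal K_0\subseteq\mathcal B_{\mathcal K}$. The reproducing property gives

$$R(\mathcal B_{\mathcal K},m)=\frac1m\,\mathbb E\sup_{K\in\mathcal K}(\varepsilon,K(\mathbf x)\varepsilon)^{1/2}.\tag{4.2}$$

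The upper bound follows from Lemma 4.2 and Jensen's inequality.

For the lower bound, let $S_j$ be the sum of those $\varepsilon_i$ for which $x_i=e_j$. With diagonal $\Sigma$, the values $G_\Sigma(0,e_j)$ range independently over $(0,1]$. Hence

$$R(\mathcal K_0,m)\ge\frac1m\sum_j\mathbb E\max\{S_j,0\}=\frac n{2m}\mathbb E|S_1|.$$

We have $\mathbb ES_1^2=m/n\ge1$ and $\mathbb ES_1^4\le4(m/n)^2$. Hölder's inequality in the form

$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\tag{4.3}$$

gives $\mathbb E|S_1|\ge\frac12\sqrt{m/n}$. ■

We turn to Theorem 3.2. Write $P$ and $P_{\mathbf z}$ for the mean under $\rho$ and the empirical mean. Let $\phi:Z\times\mathbb R\to\mathbb R$ be bounded, measurable and $L$-Lipschitz in its second argument, and put $\phi_f(z):=\phi(z,f(x))$. For $t\ge0$ define

$$\mathcal S(t):=\mathbb E\sup_{K\in\mathcal K,\,f\in\mathcal H_K}\Big\{(P-P_{\mathbf z})\phi_f-t(P+P_{\mathbf z})\phi_f^2-\lambda\|f\|_K^2\Big\}.$$

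The supremum is measurable, because the pairs $(f,\|f\|_K)$ lie in $C(X)\times\mathbb R$, which is separable and metrizable under locally uniform convergence. The use of a negative quadratic term follows [10].

**Lemma 4.3.** *If $\mathcal K\subseteq\mathcal M$, then $\mathcal S(0)\le CL^2n/(m\lambda)$. If $\mathcal K$ is $\mathcal G$ or $\mathcal G^+$ and $t>0$, then*

$$\mathcal S(t)\le\frac{2L^2}{m\lambda}+\frac{Cn^2\log(2m)}{mt}.$$

*Proof.* Replace $P$ by the empirical mean of an independent sample $\mathbf z'$, using Jensen's inequality. Exchanging $z_i$ and $z_i'$ leaves the last two terms unchanged, so we may insert random signs in the first term. Splitting the supremum into two halves gives

$$\mathcal S(t)\le2\,\mathbb E\sup_{K,f}\Big\{\frac1m\sum_i\varepsilon_i\phi_f(z_i)-\frac tm\sum_i\phi_f(z_i)^2-\frac\lambda2\|f\|_K^2\Big\}.\tag{4.4}$$

For $t=0$, (T4) bounds this by

$$2\,\mathbb E\sup_{K,f}\Big\{\frac Lm\sum_i\varepsilon_if(x_i)-\frac\lambda2\|f\|_K^2\Big\}=\frac{L^2}{\lambda m^2}\,\mathbb E\sup_K(\varepsilon,K(\mathbf x)\varepsilon).$$

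Lemma 4.2 now proves the first claim.

For the second claim, fix $\mathbf z$. Group the matrices $\Sigma$ according to the signs of the $m^3$ affine functions

$$\Sigma\mapsto(x_i-x_j,\Sigma(x_i-x_j))-\log(m/l),\qquad i,j,l\in\mathbb N_m.$$

Apply (T1) with $p=n(n+1)/2$, listing each function $p$ times. The number of groups is $N\le(8em^3)^p$. Within a group, the Gram matrices differ by at most $1/m$ in each entry, and hence by at most $1$ in operator norm.

Choose a representative kernel $K'$ from each group and put $Q:=K'(\mathbf x)+I$. Then $\operatorname{tr}Q=2m$, and $K(\mathbf x)\preceq Q$ for every kernel $K$ in the group. By (1.3), the vector $u=(f(x_i))_i$ satisfies $(u,Q^{-1}u)\le\|f\|_K^2$. With $a(u):=(\phi(z_i,u_i)/m)_i$, the supremum in (4.4) is thus at most $\max_QU_Q$, where

$$U_Q:=\sup_{u\in\mathbb R^m}\Big\{(\varepsilon,a(u))-mt\|a(u)\|^2-\frac\lambda2(u,Q^{-1}u)\Big\}.$$

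The function $F_Q(w):=\sup_u\{(w,a(u))-\frac\lambda2(u,Q^{-1}u)\}$ is finite and convex. By (T4),

$$\mathbb EF_Q(\varepsilon)\le\frac{L^2\operatorname{tr}Q}{2\lambda m^2}=\frac{L^2}{m\lambda}.$$

Completing the square gives $U_Q\le F_Q(w)+\|\varepsilon-w\|^2/(4mt)$ for every $w$. Applying (T5) to $sF_Q$ with $s=mt/4$, we obtain $\mathbb Ee^{sU_Q}\le e^{sL^2/(m\lambda)}$. Consequently

$$\mathbb E\max_QU_Q\le\frac1s\log\sum_Q\mathbb Ee^{sU_Q}\le\frac{L^2}{m\lambda}+\frac{4\log N}{mt},$$

and $\log N\le Cn^2\log(2m)$. ■

*Proof of Theorem 3.2.* Let $h(z,u):=\ell(y,\pi u)-\ell(y,f^*(x))$, so that $Ph_f=\mathcal E(\pi f)-\mathcal E(f^*)$. Projection does not increase either loss. Comparing $(K_{\mathbf z},f_{\mathbf z})$ with an arbitrary fixed pair and taking expectations therefore gives

$$\mathbb E\big[P_{\mathbf z}h_{f_{\mathbf z}}+\lambda\|f_{\mathbf z}\|_{K_{\mathbf z}}^2\big]\le\mathcal A^*(\lambda)+1/m.\tag{4.5}$$

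Take $\phi=h$, for which $L\le4$. Then $\mathbb E\,Ph_{f_{\mathbf z}}\le\mathcal A^*(\lambda)+1/m+\mathcal S(0)$, and Lemma 4.3 gives (3.1).

For the hinge loss we have $|h|\le2$, so $\mathcal S(0)\le\mathcal S(t)+8t$. The choice $t=(n^2\log(2m)/m)^{1/2}$ gives (3.2).

For the square loss, put $d:=\pi u-f^*(x)$ and $\xi:=y-f^*(x)$, so that $h=d^2-2\xi d$ and $|d|,|\xi|\le2$. Take $\phi:=\frac32d^2-4\xi d$. It is $14$-Lipschitz in $u$ and satisfies $\phi^2\le121d^2$. Since $P(\xi d_f)=0$,

$$Ph_f-2P_{\mathbf z}h_f=(P-P_{\mathbf z})\phi_f-\tfrac12(P+P_{\mathbf z})d_f^2\le(P-P_{\mathbf z})\phi_f-\tfrac1{242}(P+P_{\mathbf z})\phi_f^2.$$

Together with (4.5), this yields $\mathbb E\,Ph_{f_{\mathbf z}}\le2\mathcal A^*(\lambda)+2/m+\mathcal S(1/242)$, and (3.2) follows. ■

The upper bounds in Theorems 3.3 and 3.4 follow by taking $\lambda=(n/m)^{1/(1+\beta)}$ in (3.1) or $\lambda=m^{-1/(1+\beta)}$ in (3.2). Here we use $\operatorname{err}(\pi f)\le\mathcal E(\pi f)-\mathcal E(f^*)$, which is an identity for least squares and Zhang's inequality [23] for the hinge loss.

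## 5 Lower bounds for learning with Gaussians

The minimax lower bounds rest on large sets on which all signs can be interpolated with small norm.

**Definition 5.1.** For $r\ge1$, let $d_{\mathcal K}(r)$ be the largest $k$ for which there are points $\mathbf v\in X^k$ with the following property: for every $\tau\in\{-1,1\}^k$, some $K\in\mathcal K$ satisfies $\tau\tau^\top\preceq5rK(\mathbf v)$.

This condition implies $k^2\le5r(\tau,K(\mathbf v)\tau)$, so Lemma 4.2 gives $d_{\mathcal M}(r)\le Cnr$. The next result provides bounds in the opposite direction.

**Proposition 5.2.** *Let $r\ge1$.*

(i) *$d_{\mathcal K}(r)\ge\max\{n,r/2\}$ for $\mathcal K=\mathcal G$, $\mathcal G^+$ and $\mathcal M$.*

(ii) *$d_{\mathcal G^+}(r)\ge c\min\{nr,n^2\}$.*

(iii) *If $n,m,\nu$ are as in Theorem 3.4 and $r\le m$, then $d_{\mathcal M}(r)\ge cnr/\nu$.*

*Proof.* (i) At the points $e_1,\dots,e_n$, the choice $\Sigma=\tau\tau^\top$ gives the Gram matrix

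$$\tfrac12(1+e^{-4})\mathbf 1\mathbf 1^\top+\tfrac12(1-e^{-4})\tau\tau^\top\succeq\tfrac25\tau\tau^\top.$$

At any $k=\lfloor r\rfloor$ distinct points, a large multiple of the identity gives $G_\Sigma(\mathbf v)\succeq I/2\succeq\tau\tau^\top/(2k)$. Passing to $\frac12(1+G_\Sigma)$ costs at most a factor of two in either case.

(ii) By (i), we may assume that $r\ge1000$ and $n\ge2$. Apply Proposition 2.1 with $p=\lfloor\min\{r/1000,n/2\}\rfloor$. Since $G_\Sigma(0,\cdot)$ has norm one, the vector $\zeta=a\mathbf 1+b\tau$ satisfies $\zeta\zeta^\top\preceq G_\Sigma(\mathbf v)$. For $K=\frac12(1+G_\Sigma)$ it follows that

$$b^2\tau\tau^\top\preceq2\zeta\zeta^\top+2a^2\mathbf 1\mathbf 1^\top\preceq4K(\mathbf v).$$

As $4/b^2\le4356p\le5r$, we obtain $d_{\mathcal G^+}(r)\ge np/8$.

(iii) By (i), we may assume that $n\ge2^{14}$ and $r\ge12\nu$. Put

$$g:=\lfloor\tfrac12\log_2n\rfloor,\qquad t:=\lceil3(\log_2m)/g\rceil,\qquad p:=\lfloor n/2\rfloor,\qquad J:=\lfloor r/(12\nu)\rfloor.$$

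Since $g\ge\frac37\log_2n$, we have $t+2\le10\nu$. Since $g\ge7$ and $\log_2m\le\sqrt n$, we also have $t\le\sqrt n/2$. Hence $p+t2^g\le n$.

*The points.* The group $\Gamma:=(\mathbb F_2^g)^t$ has at least $m^3\ge J^3$ elements. Choose $\omega_1,\dots,\omega_J\in\Gamma$ successively, so that none is a sum of three earlier ones, repetitions allowed. The $\omega_j$ are then distinct, and four of them sum to zero only if their indices are equal in pairs.

Put $\chi_j(s):=(-1)^{s\cdot\omega_j}$. For $s$ uniform on $\Gamma$ and $\alpha\in\mathbb R^J$, the sum $\sum_j\alpha_j\chi_j(s)$ has second moment $\|\alpha\|^2$ and fourth moment at most $3\|\alpha\|^4$. By (4.3),

$$\mathbb E\Big|\sum_j\alpha_j\chi_j(s)\Big|\ge\frac{\|\alpha\|}{\sqrt3}\ge\frac1{\sqrt{3J}}\sum_j|\alpha_j|.\tag{5.1}$$

Write $\omega_j=(\omega_{j1},\dots,\omega_{jt})$ and index the basis of $\mathbb R^{2^g}$ by $\mathbb F_2^g$. Define

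$$v_{ij}:=(e_i,e_{\omega_{j1}},\dots,e_{\omega_{jt}})\in\mathbb R^p\times(\mathbb R^{2^g})^t\subseteq\mathbb R^n,\qquad i\in\mathbb N_p,\ j\in\mathbb N_J.$$

A dilation moves these points into $X$ and can be absorbed into $\Sigma$, so we ignore it.

*Patterns produced by one Gaussian.* For $u\in\{-1,1\}^p$ and $s=(s_1,\dots,s_t)\in\Gamma$, let $\zeta_{ij}:=u_i\chi_j(s)$. Define $w\in\{0,1\}^n$ as follows. Its first $p$ entries are $(1-u_i)/2$. In the $l$-th subsequent block, the entry indexed by $\omega\in\mathbb F_2^g$ is $s_l\cdot\omega$. All other entries vanish. Then

$$\zeta_{ij}=(-1)^{(w,v_{ij})},\qquad (w,v_{ij})\in\{0,1,\dots,t+1\}.$$

The matrix $(e^{-2(l-l')^2})_{0\le l,l'\le t+1}$ has smallest eigenvalue at least $1/2$, by diagonal dominance. So, with $\Sigma=2ww^\top$,

$$\zeta\zeta^\top\preceq2(t+2)\,G_\Sigma(\mathbf v)\preceq20\nu\,G_\Sigma(\mathbf v).$$

Let $\mathcal C$ be the convex hull of these vectors $\zeta$. Because $(\mathbb E\zeta)(\mathbb E\zeta)^\top\preceq\mathbb E\,\zeta\zeta^\top$ for any random vector, every $\zeta\in\mathcal C$ satisfies $\zeta\zeta^\top\preceq20\nu K(\mathbf v)$ for some $K\in\mathcal M$.

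*Patterns produced by mixtures.* We argue as in the proof of Littlewood's mixed norm inequality [11]. For every real array $(T_{ij})$ and every sign array $\tau$, inequality (5.1) gives

$$\max_{\zeta\in\mathcal C}(T,\zeta)=\max_s\sum_i\Big|\sum_jT_{ij}\chi_j(s)\Big|\ge\frac1{\sqrt{3J}}\sum_{i,j}|T_{ij}|\ge\Big(T,\frac\tau{\sqrt{3J}}\Big).$$

By the separation theorem, $\tau/\sqrt{3J}\in\mathcal C$. Hence $\tau\tau^\top\preceq60\nu JK(\mathbf v)\preceq5rK(\mathbf v)$ for some $K\in\mathcal M$, and $d_{\mathcal M}(r)\ge pJ\ge cnr/\nu$. ■

We convert these configurations into lower bounds by Assouad's method; see [19].

**Lemma 5.3.** *Let $v_1,\dots,v_k$ be distinct, and let $\delta>0$ satisfy $|a|+\delta\le1/2$ and $\delta^2\le k/(16m)$. For $\tau\in\{-1,1\}^k$, let $\rho_\tau$ have uniform inputs on these points and outputs in $\{-1,1\}$ with $\mathbb E[y\mid v_j]=a+\delta\tau_j$. Every estimator has, for some $\tau$, expected least squares error at least $\delta^2/4$. If $a=0$, every estimator has, for some $\tau$, expected excess classification error at least $\delta/4$.*

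*Proof.* Changing $\tau_j$ changes one conditional probability, which lies in $[1/4,3/4]$, by $\delta$. The Kullback–Leibler divergence between the two laws of the sample is thus at most $16m\delta^2/(3k)\le1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

For uniformly random $\tau$, the guess $\operatorname{sgn}(\hat f(v_j)-a)$ therefore differs from $\tau_j$ with probability at least $1/4$. Each wrong guess contributes at least $\delta^2/k$ to the least squares error. If $a=0$, it contributes $\delta/k$ to the excess classification error. ■

We now specify a target error $\eta\in(0,1]$ in four cases.

- **(A)** For $\mathcal K=\mathcal G^+$, let $\eta:=\min\{(n/m)^\theta,\max\{m^{-\theta},(n^2/m)^{1/q}\}\}$, so that $\eta\ge\Delta(n^2)/2$.
- **(B)** For $\mathcal K=\mathcal M$, under the hypotheses of Theorem 3.4, let $\eta:=(n/(\nu m))^\theta$.
- **(C)** For $\mathcal K=\mathcal G$, let $\eta:=m^{-\theta}$.
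- **(D)** For $\mathcal K=\mathcal G$, $\beta=1$ and $q=2$, let $\eta:=\sqrt{n/m}$.

Put $r:=\eta^{q-1-1/\beta}\ge1$. We claim that there is an absolute constant $\gamma\in(0,1]$ such that, in each case,

$$d_{\mathcal K}(r)\ge\gamma m\eta^q.\tag{5.2}$$

Indeed, for $N>0$ the inequality $Nr\ge m\eta^q$ is equivalent to $\eta\le(N/m)^\theta$. In case (A), parts (i) and (ii) of Proposition 5.2 give $d_{\mathcal K}(r)\ge c\min\{nr,\max\{r,n^2\}\}$, which proves the claim. Case (B) follows from part (iii), since $\nu\le n$ and so $r\le(\nu m/n)^{1/(1+\beta)}\le m$. Cases (C) and (D) follow from part (i).

Take the points provided by (5.2), and let $\rho_\tau$ be the distributions of Lemma 5.3 with $a=0$ and $\delta:=\frac14\sqrt{\gamma\eta^q}$. The hypotheses of that lemma hold. It remains to check that $\rho_\tau\in\mathcal P_\beta(\mathcal K)$, for which we use

$$\min\{\eta,\lambda\eta^{1-1/\beta}\}\le\eta^{1-\beta}\big(\lambda\eta^{1-1/\beta}\big)^\beta=\lambda^\beta.\tag{5.3}$$

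### 5.1 Regularized least squares

Here $r=\eta^{-1/\beta}$ and $\delta^2\le\eta$. By (1.3), the values $\delta\tau_j$ of the regression function are interpolated by a function of squared norm at most $5r\delta^2$. Comparing with this function and with zero, we obtain

$$\mathcal A^*(\lambda)\le\min\{\delta^2,5\lambda r\delta^2\}\le5\lambda^\beta$$

by (5.3). Lemma 5.3 gives $e_m(\mathcal K,\beta)\ge\gamma\eta/64$ in cases (A), (B) and (C).

It remains to treat $\mathcal K=\mathcal G$ and $\beta=1$. Case (C) gives the lower bound $cm^{-1/2}$, which suffices if $n=1$. For $n\ge2$, apply Proposition 2.1 with $p=\lfloor\min\{\sqrt{m/n},n/2\}\rfloor$, and now put $\delta:=\min\{b,\sqrt{k/(16m)}\}$.

The functions $(\delta/b)G_\Sigma(0,\cdot)$ have norm at most one and take the values $\delta a/b+\delta\tau_j$. Using them as regression functions gives distributions with $\mathcal A^*(\lambda)\le\lambda$. Since $(\delta/b)(a+b)<1/2$, Lemma 5.3 applies and yields

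$$e_m(\mathcal G,1)\ge\frac{\delta^2}4\ge c\min\Big\{\frac1p,\frac{np}m\Big\}\ge c\min\Big\{\sqrt{\frac nm},\frac{n^2}m\Big\}.$$

Together with case (C), this gives $e_m(\mathcal G,1)\ge c\Delta(n^2)$. Theorems 3.3 and 3.4 are proved for least squares.

### 5.2 Support vector machine classification

Here $r=\eta^{1-1/\beta}$ and $\delta\le\eta$. The Bayes rule of $\rho_\tau$ takes the values $\tau_j$, which are interpolated by a function of squared norm at most $5r$. The zero function has excess hinge error $\delta$. Hence, by (5.3),

$$\mathcal A^*(\lambda)\le\min\{\delta,5\lambda r\}\le5\lambda^\beta.$$

Lemma 5.3 gives $e_m(\mathcal K,\beta)\ge\sqrt\gamma\,\eta/16$ in all four cases. In case (D) we have $\eta\ge\Delta(n^2)$, so the proof of Theorems 3.3 and 3.4 is complete.

## 6 Discussion

In the worst case, a full covariance matrix has the same order of Rademacher complexity as a diagonal one. The minimax bounds show when this complexity governs the learning rate and when the number of parameters takes over. We end with one extension and the questions we have not settled.

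- The upper bounds are not confined to Gaussians. Let $H$ be a continuous radial kernel on $\mathbb R^N$, $N\ge5$, with $H(0,0)=1$, and let $A$ be an $N\times n$ matrix. By Bochner's theorem, $H(u,u')=\mathbb E\cos(w,u-u')$ for a rotation invariant random vector $w$. Let $U$ be an independent, uniformly distributed $N\times5$ matrix with orthonormal columns. Then $\|w\|U\omega$ has the law of $w$ for every unit vector $\omega$, so (4.1) holds for $H(Ax,Ax')$ with $W=\|w\|U^\top A$. The upper bound of Theorem 3.1 and inequality (3.1) use only (4.1). They therefore remain true when both $H$ and $A$ are learned.

- The bounds in Theorem 3.3 differ by a logarithm in the term containing $n^2$, and those in Theorem 3.4 differ by the factor $\nu^\theta$. We do not know which side is sharp. Nor have we determined the dependence on $n$ for mixtures when $m>2^{\sqrt n}$.

- For $\beta<1$, our lower bound uses the offset in $\mathcal G^+$ to remove the constant $a$ of Proposition 2.1. For $\mathcal G$ itself and $\beta<1$, we have found the optimal exponent of $m$ but not the optimal dependence on $n$. Determining the order of $d_{\mathcal G}(r)$ would be a first step.
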